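\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title{Fixation probabilities for the Moran process with three or four strategies: exact exponential rates and large population limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Moran process in a population of size $N$, with fitnesses given by a fixed positive pay-off matrix. For three strategies and large $N$, Ferreira and Neves bounded the fixation probabilities by those of two birth-death processes. Their bounds can be off by exponentially large factors. We obtain upper and lower bounds which agree up to a factor $e^{o(N)}$, uniformly in the initial state. They hold for every game with at most four strategies, and for larger games under a condition on the limit set of the replicator dynamics. The common exponent solves a variational problem. We then consider almost every three-strategy game without an interior sink, and almost every initial composition. Either one strategy, which we identify, fixates with probability tending to 1, or the winner changes periodically in $\log\log N$ and the fixation probabilities have no limit. With an interior sink, we identify the winner only when the smallest exponent is not tied. As an application we prove, on a larger region, a claim on the evolution of cooperation that had rested on numerical evidence.
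\end{abstract}

\section{Introduction}

In the Moran process \cite{moran}, individuals of a population of constant size reproduce and die until all of them are of one type. In Evolutionary Game Theory the types are strategies, and their fitnesses depend on the composition of the population through a pay-off matrix \cite{taylor}. With two strategies there is a formula for the probability that a given one takes over, and its behavior for large population size $N$ is well understood \cite{antal,shapes}. With three strategies one has instead a linear system with about $N^2/2$ unknowns.

Ferreira and Neves \cite{FN} compared the process with three strategies to birth-death processes. Their general result (Theorem 5 in the arXiv version, whose numbering we follow) gives an upper and a lower bound for the fixation probability of a strategy when $N$ is large. They deduced that a strict Nash equilibrium fixates with probability tending to 1 if it starts near fixation, and proposed the problem of classifying all possible behaviors with three strategies. Goldberg, Roth and Schwarz \cite{GRS} later obtained such comparisons on graphs, for constant fitnesses. More recent work gives expansions under weak selection \cite{braga} and a series solution of the diffusion approximation for constant fitnesses \cite{YFM}. For a general game at a fixed intensity of selection, we know of no sharper rigorous bounds than those of \cite{FN}.

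Those bounds see only the frequency of the strategy in question, and not how its competitors share the rest of the population. As a result, neither has the right exponential order in general. Our main result, Theorem \ref{thmain}, closes this gap. For every game with at most four strategies, the fixation probability of strategy $k$ equals
\[
\exp\{-N\,U_k(x)+o(N)\}\;,
\]
uniformly over the initial compositions $x$ in which all strategies are present. Here $U_k$ is a continuous function characterized by a variational problem. The result extends to more strategies under a condition stated in Sect.~\ref{secdef}, which all symmetric pay-off matrices satisfy.

The closest general theory is that of Freidlin and Wentzell \cite[Ch.~6]{FW}. It assumes non-degenerate noise, and that the limit sets fall into finitely many classes. In our problem the noise degenerates on the boundary, which is where fixation is decided, and with four strategies we have no such finiteness. We combine several known ideas: the viscosity solution approach to large deviations \cite{EI}, a contraction towards the interior to handle vanishing rates \cite{KP}, the flux balance equations that Puhalskii \cite{puh} used for invariant measures with a locally finite set of attractors, and the argument by which Fathi, Figalli and Rifford \cite{FFR} showed that Mather quotients are small in dimension three. The last of these replaces the finiteness assumption.

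We also address the classification problem of \cite{FN}. For almost every three-strategy game without an interior sink, and almost every initial composition, we decide whether the fixation probabilities converge and find the limit when they do. They need not converge: for an open set of rock-paper-scissors games the winner changes infinitely often as $N$ grows. The deterministic mechanism behind this, a geometric slowing down near a heteroclinic cycle, is classical \cite{ML,gaun}. Extinction in stochastic models of cyclic competition was studied in \cite{BT,berr}, and an influence of the population size on the survivor was seen in simulations in \cite{MG}. For games with an interior sink our classification is only partial.

Sect.~\ref{secdef} sets up the model and shows that the bounds of \cite{FN} do not need large $N$. Sect.~\ref{sectest} develops the estimates that replace coupling, and Sect.~\ref{secrates} derives the exact rates. The classification is in Sect.~\ref{seclimits}, and Sect.~\ref{seccoop} returns to the cooperation example of \cite{FN}. Sect.~\ref{secconc} lists what remains open. Two auxiliary propositions are proved in the Appendix.

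\section{Definitions and notations}\label{secdef}

\subsection{The Moran process with $d$ strategies}
Let $N\ge d\ge2$. A positive pay-off matrix $(m_{kl})$ and an intensity of selection $w\in[0,1]$ enter only through $a_{kl}=1-w+wm_{kl}>0$. We call $(a_{kl})$ the \textit{game} and keep it fixed. The letters $c,C$ denote positive constants independent of $N$, which may change from line to line, and $|\cdot|$ is the maximum norm.

Let $\Lambda=\{x\in[0,1]^d:\sum_kx_k=1\}$, with vertices $e_k$, relative interior $\Lambda^\circ$ and boundary $\partial\Lambda$. For $S\subset\{1,\dots,d\}$, the points with support exactly $S$ form an \textit{open face}, whose closure is $\Lambda^S$. The set of states is $\Lambda_N=\Lambda\cap N^{-1}\mathbb Z^d$, and $\Lambda_N^\circ=\Lambda_N\cap\Lambda^\circ$. Put
\[
F_k(x)=\sum_la_{kl}x_l\;,\qquad \bar F(x)=\sum_kx_kF_k(x)\;,\qquad f_k(x)=\frac{NF_k(x)-a_{kk}}{N-1}\;.
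\]
The Moran process $X(n)$ jumps from $x$ to $x+(e_k-e_l)/N$ with probability
\begin{equation}\label{rates}
p^N_{kl}(x)=\frac{x_kf_k(x)}{\sum_jx_jf_j(x)}\,x_l=p_{kl}(x)\bigl(1+O(1/N)\bigr)\;,\qquad p_{kl}(x)=\frac{x_kx_lF_k(x)}{\bar F(x)}\;.
\end{equation}
The case $k=l$ is allowed. Both $p^N_{kl}(x)$ and $p_{kl}(x)$ lie between $cx_kx_l$ and $Cx_kx_l$. We write $P$ for the transition matrix and $\alpha^k_N(x)$ for the probability of absorption at $e_k$ starting from $x$. A lost strategy never returns, and on $\Lambda^S$ the chain is the Moran process of the game restricted to $S$.

\subsection{Birth-death processes}
A birth-death process on $\{0,\dots,N\}$ with absorbing ends and birth to death ratios $r_1,\dots,r_{N-1}$ reaches $N$ from $i$ with probability
\begin{equation}\label{bd}
\pi_i=\frac{\sum_{j=0}^{i-1}(r_1\cdots r_j)^{-1}}{\sum_{j=0}^{N-1}(r_1\cdots r_j)^{-1}}\;.
\end{equation}
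On the side $\Lambda^{\{k,l\}}$ the number of $k$ individuals is such a process, with ratios $f_k/f_l$. Define
\[
L_{kl}(t)=-\int_0^t\log\frac{F_k}{F_l}\bigl(ue_k+(1-u)e_l\bigr)\,du\;.
\]
Since $(r_1\cdots r_j)^{-1}=e^{NL_{kl}(j/N)+O(1)}$, we have, uniformly in $t\ge 1/N$,
\begin{equation}\label{side}
\alpha^k_N\bigl(te_k+(1-t)e_l\bigr)=\exp\Bigl\{-N\Bigl(\max_{[0,1]}L_{kl}-\max_{[0,t]}L_{kl}\Bigr)+O(\log N)\Bigr\}\;.
\end{equation}

Returning to $d$ strategies, let $Z^+(x)$ and $Z^-(x)$ be the probabilities that $X_k$ increases and decreases in one step from $x$. Let $r_i^{low}$ and $r_i^{up}$ be the minimum and maximum of $Z^+/Z^-$ over the states with $Nx_k=i$, and define $\pi^{low}$, $\pi^{up}$ by (\ref{bd}). For $d=3$ these are the bounds of \cite[Theorem 5]{FN}, where it was left open whether $N$ must be large. A classical martingale argument (compare \cite{chumley}) answers this.

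\begin{theorem}\label{thallN}
For every game, every $N$ and every state with $Nx_k=i$, we have $\pi_i^{low}\le\alpha_N^k(x)\le\pi_i^{up}$.
\end{theorem}

\textbf{Proof}
By (\ref{bd}), $\pi_i-\pi_{i-1}=r_i(\pi_{i+1}-\pi_i)>0$. For $0<i<N$, the mean increment of $\pi_{NX_k}$ from $x$ is therefore $(\pi_{i+1}-\pi_i)(Z^+(x)-r_iZ^-(x))$. So $\pi^{low}_{NX_k(n)}$ is a bounded submartingale and $\pi^{up}_{NX_k(n)}$ a bounded supermartingale. Both converge to the indicator that $k$ fixates. $\blacksquare$

\subsection{The replicator dynamics}
Let $\Phi_t$ be the flow on $\Lambda$ of
\[
\dot x=b(x)\;,\qquad b_k(x)=x_k\bigl(F_k(x)/\bar F(x)-1\bigr)\;.
\]
This is the replicator dynamics up to a change of time. The next estimate is standard, see \cite{BW}.

\begin{proposition}\label{prflow}
There is $C_0$ such that, for $x\in\Lambda$, $T\ge1$, $\eta\ge1/N$ and any initial state, with probability at least $1-2d\,e^{-N\eta^2/(8T)}$,
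\[
\max_{n\le TN}|X(n)-\Phi_{n/N}(x)|\le e^{C_0T}\bigl(|X(0)-x|+\eta\bigr)\;.
\]
\end{proposition}

\textbf{Proof}
An increment of $X$ is $b(X)/N+O(N^{-2})$ plus a martingale difference bounded by $2/N$. By the Azuma--Hoeffding maximal inequality, the martingale stays within $\eta$ of $0$ with the stated probability. The discrete Gronwall inequality finishes the proof. $\blacksquare$

The \textit{limit set} $\Omega$ is the closure of the union of the $\omega$-limit sets of all points of $\Lambda$. It is compact and invariant. We call the game \textit{tame} if every point of $\Omega$ is an equilibrium or has at most four positive coordinates. Restrictions of tame games are tame. \textit{Every game with $d\le4$ is tame.} So is every game whose matrix becomes symmetric after adding constants to its columns, because its $\omega$-limit points are equilibria \cite{HS}.

A game with $d=3$ is \textit{cyclic} if, after relabeling, $a_{k+1,k}>a_{kk}>a_{k-1,k}$ for all $k$, with indices modulo 3. In that case we set
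\begin{equation}\label{rho}
\rho_k=\frac{a_{kk}-a_{k-1,k}}{a_{k+1,k}-a_{kk}}\;,\qquad \rho=\rho_1\rho_2\rho_3\;.
\end{equation}
We use three facts from the classification of phase portraits for $d=3$ by Zeeman, Hofbauer and Bomze \cite{zeeman,hof,bomze}; see also \cite{HS}. They are not needed for Theorem \ref{thmain}.
\begin{itemize}
\item[(R1)] A non-constant periodic orbit bounds a disc made of periodic orbits and one equilibrium.
\item[(R2)] In a cyclic game with $\rho>1$, every non-constant orbit in $\Lambda^\circ$ has $\omega$-limit set $\partial\Lambda$.
\item[(R3)] In any other game whose equilibria are all hyperbolic, every orbit converges to an equilibrium.
\end{itemize}

\section{Bounds from test functions}\label{sectest}

The proof of Theorem \ref{thallN} uses a function of one coordinate. We use instead functions $e^{N\psi}$ of all the coordinates. Let
\[
H(x,\xi)=\log\sum_{k,l}p_{kl}(x)\,e^{\xi_k-\xi_l}\;,
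\]
which is convex in $\xi$. Gradients are taken within the hyperplane $\sum_kx_k=1$. A continuous $\psi:\Lambda\to\mathbb R$ is \textit{admissible} if it is locally Lipschitz in $\Lambda^\circ$ and $H(x,\nabla\psi(x))\le0$ almost everywhere. Define
\begin{equation}\label{defD}
D(x,y)=\sup\{\psi(y)-\psi(x):\psi\text{ admissible}\}\;,
\end{equation}
and $D(x,K)=\inf_{y\in K}D(x,y)$. The function $D$ is non-negative, vanishes on the diagonal and satisfies the triangle inequality. It plays the role of the quasipotential of \cite{FW}, but we need only the definition (\ref{defD}).

\begin{proposition}\label{prsmooth}
Let $\ell(r)=r\log(e/r)$. The following hold for all admissible $\psi$, with constants independent of $\psi$.
\begin{itemize}
\item[(a)] $|\psi(x)-\psi(y)|\le C\ell(|x-y|)$. Hence $D$ is finite and continuous on $\Lambda\times\Lambda$.
\item[(b)] For $0<\delta<1/2$ there is a smooth $\psi_\delta$, with second derivatives bounded by $C_\delta$, such that $|\psi_\delta-\psi|\le C\ell(\delta)$ and $H(x,\nabla\psi_\delta(x))\le C\delta$ on all of $\Lambda$.
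\end{itemize}
\end{proposition}

\textbf{Proof}
If $H(x,\xi)\le0$, then $\xi_k-\xi_l\le-\log p_{kl}(x)$. So $\psi$ is $C\log(e/r)$-Lipschitz on the convex set $\{\min_kx_k\ge r/d\}$. Let $o$ be the barycenter, $r=|x-y|$ and $x^r=(1-r)x+ro$. Then $|\psi(x^r)-\psi(y^r)|\le C\ell(r)$. Also $|\psi(x)-\psi(x^r)|\le C\int_0^r\log(e/t)\,dt\le C\ell(r)$, and likewise for $y$. This proves (a).

For (b), assume $\psi(o)=0$, so that $|\psi|\le C$. Fix a smooth probability density $\chi$ with compact support in $\Lambda^\circ$, and put
\[
\psi_\delta(x)=\frac1{1-\delta}\int\psi\bigl((1-\delta)x+\delta z\bigr)\chi(z)\,dz\;.
\]
This is a rescaled convolution, so it is smooth with derivatives bounded in terms of $\delta$. It is within $C\ell(\delta)$ of $\psi$ by (a). If $y=(1-\delta)x+\delta z$, then $x_k\le y_k/(1-\delta)$ and $|x-y|\le\delta$, so $p_{kl}(x)\le e^{C\delta}p_{kl}(y)$. Thus $H(x,\nabla\psi(y))\le C\delta$ for almost every $z$. As $\nabla\psi_\delta(x)$ is the average of these gradients, convexity gives the claim. $\blacksquare$

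\begin{proposition}\label{prD}
\begin{itemize}
\item[(a)] $D(x,y)=0$ if $y$ is in the closure of the forward orbit of $x$.
\item[(b)] $D(x,y)=0$ if $x,y\in\Omega$ lie on the same orbit, in either order.
\item[(c)] If $K$ is a compact subset of an open face, then $D(x,y)\le C_K|x-y|^2$ for $x,y\in\Omega\cap K$. In particular, $D$ vanishes between the ends of any segment contained in $\Omega$ and in one open face.
\end{itemize}
\end{proposition}

\textbf{Proof}
Let $z\in\Lambda$, and let $v$ vanish off the support of $z$ and satisfy $z-v\in\Lambda$. We have
\[
H(z,\xi)=\log\sum_k(z_k+b_k(z))e^{\xi_k}+\log\sum_lz_le^{-\xi_l}\;.
\]
Apply Jensen's inequality to the first term, and to the second with weights $z_l-v_l$. Using $\log t\le t-1$, we get
\begin{equation}\label{jensen}
\xi\cdot(b(z)+v)\le H(z,\xi)+\sum_{l:z_l>0}v_l^2/z_l\;.
\end{equation}
With $v=0$ this gives $\psi_\delta(\Phi_tx)-\psi_\delta(x)\le C\delta t$ for $t\ge0$. Letting $\delta\to0$ and using the continuity of $D$ proves (a). By (a) and continuity, $D$ vanishes between any two points of one $\omega$-limit set. These sets are invariant, so (b) follows by continuity again.

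For (c) we may assume that $|x-y|$ is small. The path $z(t)=(1-t)\Phi_tx+t\Phi_ty$, $0\le t\le1$, stays in a compact subset of the open face that depends only on $K$. It satisfies $|\dot z-b(z)|\le C|x-y|$. Integrate (\ref{jensen}) along it, with $\xi=\nabla\psi_\delta(z)$ and $v=\dot z-b(z)$, and let $\delta\to0$. We obtain $D(x,\Phi_1y)\le C_K|x-y|^2$, while $D(\Phi_1y,y)=0$ by (b). For the last assertion, cut the segment into $n$ equal pieces and let $n\to\infty$. $\blacksquare$

Tameness is used only through the next statement. Its proof follows that of \cite[Theorem 1.1]{FFR}.

\begin{proposition}\label{prnull}
Suppose that the game is tame and that $g:\Omega\to\mathbb R$ satisfies $|g(x)-g(y)|\le D(x,y)+D(y,x)$. Then $g(\Omega)$ has Lebesgue measure zero.
\end{proposition}

\textbf{Proof}
The equilibria in the open face with support $S$ are given by the linear equations $F_k=F_l$, $k,l\in S$. They form a convex set, on which $g$ is constant by Proposition \ref{prD}(c). So $g$ takes finitely many values at equilibria.

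Any other $y\in\Omega$ lies in an open face of dimension at most 3. In that face take a small closed flat disc $\Sigma$, centered at $y$ and transversal to $b(y)$. Its dimension is at most 2. Every point of $\Omega$ in the face and near $y$ is on the orbit of a point of $\Omega\cap\Sigma$, where $g$ has the same value by Proposition \ref{prD}(b). The set $g(\Omega\cap\Sigma)$ is null by Proposition \ref{prD}(c) and Proposition \ref{prferry} in the Appendix. Countably many such neighborhoods cover the non-equilibrium points of $\Omega$. $\blacksquare$

We now relate $D$ to the chain.

\begin{proposition}\label{prcompact}
Let $u_N:\Lambda_N^\circ\to(0,\infty)$ satisfy
\begin{equation}\label{excessive}
u_N(y)\ge e^{-1/N}\sum_{z\in\Lambda_N^\circ}u_N(z)P(z,y)\;,
\end{equation}
and let $s_N=-N^{-1}\log u_N$. Every subsequence has a further subsequence along which $\max_{\Lambda_N^\circ}|s_N-c_N-s|\to0$, for some real numbers $c_N$ and some admissible $s$.
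\end{proposition}

\textbf{Proof}
For neighboring states $y,z\in\Lambda_N^\circ$, (\ref{rates}) and (\ref{excessive}) give
\[
|s_N(y)-s_N(z)|\le \frac CN\log\frac e{\min_kz_k}\;.
\]
Two states $y,z$ in $\{\min_kx_k\ge r\}$ are joined inside this set by at most $dN|y-z|$ steps, moving each coordinate monotonically. So $s_N$ is $C\log(e/r)$-Lipschitz there.

Let $1/N\le r\le1/(2d^2)$. Any state of $\Lambda_N^\circ$ can be brought into that set in $\lceil rN\rceil$ rounds, in each of which the initially most abundant type gives one individual to every other type. The donor always keeps at least $N/d^2\ge\lceil rN\rceil$ individuals, so in round $j$ every type has at least $j$. The state moves by at most $2dr$, and $s_N$ changes by at most
\[
\frac CN\sum_{j\le\lceil rN\rceil}\log\frac{eN}j\le C\ell(r)\;.
\]
Hence $|s_N(y)-s_N(z)|\le C\ell(r)$ whenever $|y-z|\le r$. The Arzel\`a--Ascoli argument gives a subsequential uniform limit $s$ of $s_N-c_N$, continuous on $\Lambda$ and locally Lipschitz in $\Lambda^\circ$.

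Let $s$ be differentiable at $y\in\Lambda^\circ$, with gradient $\xi$. There is a $C^1$ function $\phi$ with $\nabla\phi(y)=\xi$ such that $s-\phi$ has a strict local maximum at $y$ \cite[Sect.~10.1.2]{evans}. Then $s_N-\phi$ has local maxima at states $y_N\to y$. For $z=y_N-(e_k-e_l)/N$ we get
\[
u_N(z)/u_N(y_N)\ge e^{N(\phi(y_N)-\phi(z))}\longrightarrow e^{\xi_k-\xi_l}\;.
\]
Dividing (\ref{excessive}) at $y_N$ by $u_N(y_N)$ and passing to the limit gives $H(y,\xi)\le0$. By Rademacher's theorem, $s$ is admissible. $\blacksquare$

\begin{proposition}\label{prbounds}
Let $\OO$ be a fixed neighborhood of $\Omega$ in $\Lambda$. Uniformly in $z,y\in\Lambda_N^\circ$,
\begin{equation}\label{lower}
\PP_z\bigl(X(n)=y\text{ for some }n\le N^3\bigr)\ge e^{-ND(z,y)-o(N)}
\end{equation}
and
\begin{equation}\label{upper}
\Gamma_N(z,y):=\sum_{n\ge0}\PP_z\bigl(X(n)=y,\ X(i)\notin\OO\text{ for }0<i<n\bigr)\le e^{-ND(z,y)+o(N)}\;.
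\end{equation}
\end{proposition}

\textbf{Proof}
Take any sequence $z_N\in\Lambda_N^\circ$. The function $u_N(y)=\sum_ne^{-n/N}P^n(z_N,y)$ is positive on $\Lambda_N^\circ$, satisfies (\ref{excessive}), and has $u_N(z_N)\ge1$. An admissible $s$ satisfies $s(y)-s(z)\le D(z,y)$. So Proposition \ref{prcompact} gives $u_N(y)\ge e^{-ND(z_N,y)-o(N)}$ uniformly in $y$. The terms with $n>N^3$ contribute at most $2Ne^{-N^2}$ to $u_N(y)$. The others contribute at most $N^3+1$ times the probability in (\ref{lower}). Since $D$ is bounded and $z_N$ is arbitrary, (\ref{lower}) follows.

By Taylor's formula and Proposition \ref{prsmooth}(b), one step multiplies the expectation of $e^{N\psi_\delta(X)}$ by at most $e^{C\delta+C_\delta/N}$. For $n\le TN$ this gives
\[
\frac1N\log P^n(z,y)\le-(\psi(y)-\psi(z))+C\ell(\delta)+T(C\delta+C_\delta/N)\;.
\]
Optimize over $\psi$, let $N\to\infty$ and then $\delta\to0$. For any fixed $T$, the terms with $n\le TN$ thus obey the bound (\ref{upper}).

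Choose $\eta>0$ so that $\OO$ contains the $2\eta$-neighborhood of $\Omega$. By compactness there is an integer $T_0$ such that every orbit is at distance less than $\eta$ from $\Omega$ at one of the times $1,\dots,T_0$. By Proposition \ref{prflow}, from any state the chain avoids $\OO$ in the next $T_0N$ steps with probability at most $e^{-cN}$. By the Markov property, the terms with $n>jT_0N$ add up to at most $2T_0Ne^{-jcN}$. It remains to take $j$ with $jc>\max D$, and $T=jT_0$. $\blacksquare$

\section{Exact exponential rates}\label{secrates}

The function $D$ alone does not determine the fixation probabilities, because a population trapped near an attractor makes exponentially many attempts to escape. These attempts are counted by the Green function
\[
G_N(x,y)=\sum_{n\ge0}P^n(x,y)\;,\qquad x,y\in\Lambda_N^\circ\;,
\]
which is finite and positive. For $x\in\Lambda$ write $\Omega_x=\Omega\cup\{x\}$, and consider the following conditions on a continuous function $s:\Lambda\to\mathbb R$.
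\begin{itemize}
\item[(W1)] $\min_{\partial\Lambda}s=0$.
\item[(W2)] $s(y)=\min_{z\in\Omega_x}[s(z)+D(z,y)]$ for all $y\in\Lambda$.
\item[(W3)] Whenever $\Omega_x$ is the disjoint union of non-empty compact sets $K\ni x$ and $K'$,
\[
\min_{z\in K}\,[s(z)+D(z,K')]=\min_{z\in K'}\,[s(z)+D(z,K\cup\partial\Lambda)]\;.
\]
\end{itemize}
The last condition says that the flux into $K'$ equals the flux out of it. It is a version with absorption of the balance equations of \cite{puh}. We denote its left and right sides by $I_{in}(s)$ and $I_{out}(s)$.

\begin{theorem}\label{thgreen}
Suppose that the game is tame. For each $x\in\Lambda$ exactly one continuous function $s=W(x,\cdot)$ satisfies (W1)--(W3). The function $W$ is continuous on $\Lambda\times\Lambda$, and
\[
G_N(x,y)=e^{-NW(x,y)+o(N)}\quad\text{uniformly in }x,y\in\Lambda_N^\circ\;.
\]
\end{theorem}

\textbf{Proof}
\textit{Uniqueness.} Let $s,s'$ be two solutions and $g=s-s'$. By (W2) and the triangle inequality, $s(y)-s(z)\le D(z,y)$, and likewise for $s'$. So Proposition \ref{prnull} applies, and $g(\Omega_x)$ is a compact null set. Suppose that it has more than one point, and choose $t\notin g(\Omega_x)$ between its extremes. Exchanging $s$ and $s'$ and changing the sign of $t$ if necessary, we may assume $g(x)<t$. The sets $K=\Omega_x\cap\{g<t\}$ and $K'=\Omega_x\cap\{g>t\}$ are compact and non-empty, and
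\[
I_{in}(s)<I_{in}(s')+t=I_{out}(s')+t<I_{out}(s)\;.
\]
This contradicts (W3). So $g$ is constant on $\Omega_x$, hence on $\Lambda$ by (W2), and the constant is $0$ by (W1).

\textit{Limit points.} Let $x_N\in\Lambda_N^\circ$ tend to $x$. Proposition \ref{prcompact} applies to $u_N=G_N(x_N,\cdot)$, and we pass to a subsequence as it provides. Call $y\in\Lambda_N^\circ$ a \textit{border state} if it has a coordinate equal to $1/N$. The probability $P(y,\partial\Lambda)$ is at least $c/N^2$ at border states and is zero at the other states of $\Lambda_N^\circ$. Moreover $\sum_yu_N(y)P(y,\partial\Lambda)=1$, and the number of states is polynomial in $N$. So the minimum of $s_N$ over border states tends to $0$. We may therefore take $c_N=0$, and the limit $s$ satisfies (W1).

Admissibility of $s$ gives ``$\le$'' in (W2). Let $\OO$ be the open $\eta$-neighborhood of $\Omega_x$, which contains $x_N$ for large $N$. Splitting paths at their last visit to $\OO$ gives
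\[
u_N(y)\le\sum_{z\in\OO\cap\Lambda_N^\circ}u_N(z)\Gamma_N(z,y)\;.
\]
By (\ref{upper}), $s(y)\ge\inf_{z\in\OO}[s(z)+D(z,y)]$. Letting $\eta\to0$ proves (W2).

For (W3), let $B$ and $B'$ be the sets of states of $\Lambda_N^\circ$ at distance less than $\eta$ from $K$ and $K'$. They are disjoint for small $\eta$, and their union is $\OO\cap\Lambda_N^\circ$. Call a time $n$ a \textit{departure} if $X(n)\in B$ and the next visit to $B\cup B'\cup\partial\Lambda$ is in $B'$. Call it a \textit{return} if $X(n)\in B'$ and the next such visit is in $B\cup\partial\Lambda$. The chain starts in $B$ and eventually stays in $\partial\Lambda$. So the number $\nu$ of departures equals the number of returns.

We first estimate $\EE\nu$ by counting departures. On one hand,
\[
\EE\nu\le\sum_{z\in B}\sum_{y\in B'}u_N(z)\Gamma_N(z,y)\;.
\]
On the other hand, if $X(n)=z\in B$ and the chain visits $y\in B'$ in the next $N^3$ steps, then there is a departure in $[n,n+N^3)$. Each departure serves at most $N^3$ values of $n$, so
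\[
N^3\,\EE\nu\ge u_N(z)\,\PP_z\bigl(X(n)=y\text{ for some }n\le N^3\bigr)\;.
\]
By Proposition \ref{prbounds}, all limit points of $-N^{-1}\log\EE\nu$ are within $C\ell(\eta)$ of $I_{in}(s)$.

Now count returns in the same way, with $z\in B'$ and with $y$ either in $B$ or a border state. The upper bound holds because $\partial\Lambda$ is entered from a border state. The lower bound loses at most a factor $c/N^2$, for one further step into $\partial\Lambda$. So the same limit points are within $C\ell(\eta)$ of $I_{out}(s)$. Letting $\eta\to0$ proves (W3).

\textit{Conclusion.} A solution thus exists for every $x$. By uniqueness, $-N^{-1}\log G_N(x_N,y_N)\to W(x,y)$ whenever $(x_N,y_N)\to(x,y)$, along any sequence of values of $N$. Since $\Lambda$ is compact and the sets $\Lambda_N^\circ$ become dense in it, a diagonal argument shows that $W$ is continuous and that the convergence is uniform. $\blacksquare$

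Let $W^S$ be the function of Theorem \ref{thgreen} for the game restricted to $S$. For $k\in S$, define continuous functions on $\Lambda^S$ by $U_k^{\{k\}}=0$ and
\begin{equation}\label{defU}
U_k^S(x)=\min_{l\in S\setminus\{k\}}\ \min_{y\in\Lambda^{S\setminus\{l\}}}\bigl[W^S(x,y)+U_k^{S\setminus\{l\}}(y)\bigr]\;.
\end{equation}
We omit $S$ when it is the set of all strategies. The following is our main result.

\begin{theorem}\label{thmain}
Consider any game with at most four strategies or, more generally, any tame game. For every $S$ and every $k\in S$,
\[
\alpha_N^k(x)=\exp\{-N\,U_k^S(x)+o(N)\}\;,
\]
uniformly over the states $x\in\Lambda_N$ with support $S$.
\end{theorem}

\textbf{Proof}
We use induction on $|S|$, the case $|S|=1$ being trivial. By restricting the game we may take $S=\{1,\dots,d\}$. Conditioning on the first loss of a strategy,
\[
\alpha_N^k(x)=\sum_{z\in\Lambda_N^\circ}\ \sum_{y\in\Lambda_N\cap\partial\Lambda}G_N(x,z)\,P(z,y)\,\alpha_N^k(y)\;.
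\]
Strategies are lost one at a time. So in each non-zero term $y$ has support $S\setminus\{l\}$ for some $l\ne k$, $|z-y|=1/N$, and $P(z,y)\ge c/N^2$. Every state $y$ with such a support occurs, because $N\ge d$. By Theorem \ref{thgreen} and the induction hypothesis, the corresponding term is
\[
\exp\bigl\{-N\bigl[W(x,y)+U_k^{S\setminus\{l\}}(y)\bigr]+o(N)\bigr\}
\]
uniformly. There are polynomially many terms, which gives (\ref{defU}). $\blacksquare$

The uniformity includes states in which a strategy has a single individual. Since $1-\alpha_N^k=\sum_{l\ne k}\alpha_N^l$, the theorem also gives the exact rate $\min_{l\in S\setminus\{k\}}U_l^S$ of the probability that $k$ fails to fixate.

With three strategies the balance equations can be solved. The functions $U_k^{\{k,l\}}$ are given explicitly by (\ref{side}). Put
\[
V_k(x)=\min_{l\ne k}\ \min_{y\in\Lambda^{\{k,l\}}}\bigl[D(x,y)+U_k^{\{k,l\}}(y)\bigr]\;.
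\]

\begin{theorem}\label{ththree}
Consider any game with three strategies. If there is no equilibrium in $\Lambda^\circ$, then $U_k=V_k$. If $q$ is any equilibrium in $\Lambda^\circ$, then
\begin{equation}\label{Uthree}
U_k(x)=\min\bigl\{V_k(x),\ D(x,q)+V_k(q)-D(q,\partial\Lambda)\bigr\}\;.
\end{equation}
\end{theorem}

\textbf{Proof}
If there is no interior equilibrium, let $q$ be a vertex. Then (\ref{Uthree}) reduces to $U_k=V_k$ by the triangle inequality, so we prove (\ref{Uthree}) in both cases. We claim that
\begin{equation}\label{dich}
D(z,\partial\Lambda)=0\quad\text{or}\quad D(z,q)=0\;,\qquad\text{for every }z\in\Lambda\;.
\end{equation}
The first alternative holds if the $\omega$-limit set of $z$ meets $\partial\Lambda$. Otherwise, by the Poincar\'e--Bendixson theorem, this set contains an interior equilibrium or is a periodic orbit. By Proposition \ref{prD}(c), $D$ vanishes between interior equilibria. The disc in (R1) lies in $\Omega$, so by polygonal paths and continuity $D$ also vanishes between any two of its points. In both cases $D(z,q)=0$.

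Let $\kappa=D(x,q)-D(q,\partial\Lambda)$ and $s(y)=\min\{D(x,y),\ \kappa+D(q,y)\}$. By (\ref{defU}) it suffices to check (W1)--(W3) for $s$. We have $\min_{\partial\Lambda}s=\min\{D(x,\partial\Lambda),D(x,q)\}=0$. Condition (W2) follows from the triangle inequality together with $s(x)\le0$ and $s(q)\le\kappa$. If $q\in K$ in (W3), the same facts give $I_{in}=\min_{K'}s$, and (\ref{dich}) gives $I_{out}=\min_{K'}s$.

Suppose that $q\in K'$. Since $\kappa+D(q,\partial\Lambda)=D(x,q)\ge D(x,K')$, we may write
\[
J:=\min\{D(x,K'),\ \kappa+D(q,K)\}=\min\{D(x,K'),\ \kappa+D(q,K\cup\partial\Lambda)\}\;.
\]
The triangle inequality gives $I_{in}\ge J$ and $I_{out}\ge J$.

Taking $z=x$ shows $I_{in}\le D(x,K')$. Let $z\in K$. If $D(z,q)=0$, then $I_{in}\le s(z)\le\kappa+D(q,z)$. If $D(z,\partial\Lambda)=0$, then $\kappa+D(q,z)\ge D(x,q)\ge I_{in}$. Hence $I_{in}\le J$.

Taking $z=q$ shows $I_{out}\le\kappa+D(q,K\cup\partial\Lambda)\le D(x,q)$. Let $z\in K'$. If $D(z,\partial\Lambda)=0$, then $I_{out}\le s(z)\le D(x,z)$. If $D(z,q)=0$, then $D(x,z)\ge D(x,q)\ge I_{out}$. Hence $I_{out}\le J$. $\blacksquare$

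\section{Large population limits}\label{seclimits}

In this section $x\in\Lambda$ is fixed and the initial states satisfy $|x_N-x|=O(1/N)$. Constants may depend on $x$.

\subsection{Strict Nash equilibria and other sinks}
A \textit{sink} is an equilibrium at which all eigenvalues of the linearized dynamics have negative real part. The vertex $e_k$ is a sink exactly when $k$ is a strict Nash equilibrium. Parts (a) and (b) below follow from Proposition \ref{prflow} by standard reasoning, and (a) extends \cite[Theorem 7]{FN} to the whole basin of attraction. Part (c) needs the exact rates.

\begin{theorem}\label{thsinks}
Suppose that the orbit of $x$ converges to a sink $q$.
\begin{itemize}
\item[(a)] If $q=e_k$, then $\alpha_N^k(x_N)\ge1-e^{-cN}$ for large $N$.
\item[(b)] The same holds if $q$ has support $\{k,l\}$ and $L_{kl}(1)<0$.
\item[(c)] If $d=3$ and $q\in\Lambda^\circ$, then $\alpha_N^k(x_N)$ decays exponentially if and only if $V_k(q)>\min_lV_l(q)$. If the minimum is attained by a single strategy, that strategy fixates with probability tending to 1.
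\end{itemize}
\end{theorem}

\textbf{Proof}
Let $\OO$ be a small open neighborhood of $q$ in $\Lambda$. Choose a closed ball $B$ around $q$ in $\Lambda$, inside the basin, whose forward orbit stays in a compact subset of $\OO$. Choose an integer $T$ such that $\Phi_T$ maps $B\cup\{x\}$ into the concentric ball of half the radius. Apply Proposition \ref{prflow}, with a small fixed $\eta$, to at most $N^2$ successive blocks of $TN$ steps. With probability at least $1-e^{-cN}$, the chain follows the orbit of $x$ up to time $TN$ and then stays in $\OO$ up to time $N^3$.

If $q_j=0$, then $F_j(q)/\bar F(q)-1$ is an eigenvalue at $q$ and is negative. So a step from a state in $\OO$ multiplies the mean of $X_j$ by at most $1-c/N$. The probability that the chain stays in $\OO$ and $X_j(N^3)>0$ is thus at most $N(1-c/N)^{N^3-TN}$. Outside an event of exponentially small probability, $X(N^3)$ is therefore close to $q$ and has the same support. This proves (a).

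In case (b), $L_{lk}$ decreases on $[0,q_l]$ and then increases to $L_{lk}(1)=-L_{kl}(1)>0$. By (\ref{side}), $l$ has exponentially small fixation probability from the states of that side near $q$.

In case (c), the chain visits a border state by time $N^3$ with probability at most $e^{-cN}$. So (\ref{lower}) gives $V_k(x)\ge D(x,\partial\Lambda)>0$. Since $D(x,q)=0$, (\ref{Uthree}) shows that $U_k(x)>0$ exactly when $V_k(q)>D(q,\partial\Lambda)$. Finally $\min_kU_k(x)=0$, as the fixation probabilities add up to 1, and so $\min_lV_l(q)=D(q,\partial\Lambda)$. $\blacksquare$

Here is a case in which (c) is explicit. Suppose that each $F_k$ is a strictly decreasing function of $x_k$ alone and that there is an interior equilibrium $q$. Then $q$ is an evolutionarily stable sink and attracts $\Lambda^\circ$ \cite{HS}. The function $\Psi(x)=-\sum_k\int_0^{x_k}\log F_k$ satisfies $H(x,\nabla\Psi-\xi)=H(x,\xi)$, so $\psi\mapsto\Psi-\psi$ preserves admissibility. Hence
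\[
D(q,y)=\Psi(y)-\Psi(q)+D(y,q)=\Psi(y)-\Psi(q)\;.
\]
Also $L_{kl}(1)=\Psi(e_k)-\Psi(e_l)$. Barring ties, one takes the side containing the minimum of $\Psi$ on $\partial\Lambda$, and the winner is the end of that side where $\Psi$ is smaller.

\subsection{Attracting cycles}

\begin{theorem}\label{thcycle}
Consider a cyclic game with $\rho>1$, and let $x\in\Lambda^\circ$ not be an equilibrium. There is $\gamma=\gamma(x)>0$ such that the numbers $\Theta_m=\gamma\rho_1\cdots\rho_{m-1}$, $m\ge1$, have the following property. For every $\varepsilon>0$ there is $B$ such that, for large $N$ and with probability at least $1-\varepsilon$, the strategy that fixates is congruent modulo 3 to some $m$ with
\begin{equation}\label{window}
\max_{j<m}\Theta_j-B\ \le\ \log N\ \le\ \Theta_m+B\;.
\end{equation}
\end{theorem}

The orbit arrives near $e_m$ with the next invader at frequency about $e^{-\Theta_m}$. The cycle stops the first time that this is less than one individual.

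\textbf{Proof}
Fix a small $h>0$ and let
\begin{equation}\label{sections}
\Sigma_k=\{y\in\Lambda^\circ:\ h/2\le y_{k-1}\le h,\ y_{k+1}<h\}\;.
\end{equation}
The \textit{depth} of $y\in\Sigma_k$ is $-\log y_{k+1}$. Proposition \ref{prpass} in the Appendix describes the passage from $\Sigma_k$ to $\Sigma_{k+1}$, for the flow and for the chain.

By (R2), at some time $t_1$ the orbit of $x$ is in $\Sigma_1$ with a depth $Y_1$ as large as we please. Iterating Proposition \ref{prpass}(a) gives times $t_m$ at which the orbit is in $\Sigma_m$ with depth $Y_m$, where
\[
Y_{m+1}=\rho_mY_m+O(1)\;,\qquad t_{m+1}-t_m\le CY_m\;.
\]
The products $\Pi_m=\rho_1\cdots\rho_{m-1}$ lie between $c\rho^{m/3}$ and $C\rho^{m/3}$, and the increments of $Y_m/\Pi_m$ are $O(1/\Pi_m)$. For large $Y_1$ we thus have $Y_m/\Pi_m\ge Y_1/2$ throughout, so the iteration never stops. Moreover $Y_m/\Pi_m$ converges to some $\gamma>0$, with $Y_m=\Theta_m+O(1)$ and $t_m\le C\Theta_m$.

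Fix a small $\varepsilon_0>0$, and let $m_0$ be the largest index with $\Theta_{m_0}\le\varepsilon_0\log N$. Then $\Theta_j\le\log N$ for $j\le m_0$, and $\Theta_j\ge c\log N$ for $j\ge m_0$. Also $\Theta_{m_0+J}\ge2\log N$ for some $J$ independent of $N$. Apply Proposition \ref{prflow} with $T=t_{m_0}\le C\varepsilon_0\log N$ and $\eta=N^{-1/3}$. If $\varepsilon_0$ is small, then with probability tending to 1 the chain at time $\lfloor Nt_{m_0}\rfloor$ is within $N^{-1/4}$ of $\Phi_{t_{m_0}}x$. All coordinates of this point are at least $cN^{-\varepsilon_0}$, and its coordinate $m_0-1$ equals $3h/4$. So the chain is in $\Sigma_{m_0}$, with depth $\Theta_{m_0}+O(1)$.

Now apply Proposition \ref{prpass}(b) at most $J$ times, with $\varepsilon/(2J)$ in place of $\varepsilon$, using the strong Markov property. As long as alternative (iii) occurs, the chain reaches the successive sets $\Sigma_j$ with depths $\Theta_j+O(1)$, where the error depends on $\varepsilon$ but not on $N$. The depth of a state is at most $\log N$. So $\Theta_j\le\log N+O(1)$ for each index $j$ reached, and $m_0+J$ is not reached. At the last index $j$ reached, (i) or (ii) occurs. Then (\ref{window}) holds with $m=j$ or $m=j+1$ respectively, and strategy $m$ fixates. $\blacksquare$

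Let $\beta_k=\min\{\rho_{k-1},\ \rho_{k-1}\rho_{k-2},\ \rho\}$. Since $\Theta_{j+3}=\rho\Theta_j$, we have $\max_{j<m}\Theta_j=\Theta_m/\beta_m$ for $m\ge4$.

\begin{corollary}\label{corcycle}
Assume the hypotheses of Theorem \ref{thcycle}.
\begin{itemize}
\item[(a)] If $\beta_k<1$, then $\alpha_N^k(x_N)\to0$.
\item[(b)] If $\beta_k>1$, then $\alpha_N^k(x_N)\to1$ along any sequence of pairs $(N,m)$ with $m\equiv k\pmod 3$, $\log N-\Theta_m/\beta_k\to\infty$ and $\Theta_m-\log N\to\infty$.
\item[(c)] Suppose that no $\beta_k$ equals 1. Then at least one exceeds 1. If exactly one does, that strategy fixates with probability tending to 1. If several do, each of them has $\liminf_N\alpha_N^k(x_N)=0$ and $\limsup_N\alpha_N^k(x_N)=1$.
\end{itemize}
\end{corollary}

\textbf{Proof}
In (a), no $m\equiv k$ satisfies (\ref{window}) once $N$ is large. In (b), the given $m$ is eventually the only index that satisfies it. Part (c) follows, because sequences as in (b) exist and the three probabilities add up to 1. $\blacksquare$

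In the variable $\log\log N$, a strategy with $\beta_k>1$ therefore wins on intervals of asymptotic length $\log\beta_k$, repeated with period $\log\rho$. For example, the game
\[
(a_{kl})=\begin{pmatrix}3&1&4\\4&3&1\\1&4&3\end{pmatrix}
\]
has $\rho_k=\beta_k=2$ for all $k$. Each time $N$ is squared, the victory passes to the next strategy.

Call a three-strategy game \textit{regular} if all its equilibria are hyperbolic, $L_{kl}(1)\ne0$ for $k\ne l$, and, if it is cyclic, no $\beta_k$ equals 1. The other games lie in the zero sets of finitely many non-zero analytic functions, so almost every game is regular.

\begin{corollary}\label{corclass}
Consider a regular three-strategy game with no interior sink. For all $x\in\Lambda^\circ$ outside finitely many curves and points, exactly one of Theorem \ref{thsinks}(a), Theorem \ref{thsinks}(b) and Corollary \ref{corcycle}(c) applies. For these $x$, the vector of fixation probabilities fails to converge if and only if the game is cyclic and at least two $\beta_k$ exceed 1. Otherwise one strategy fixates with probability tending to 1.
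\end{corollary}

\textbf{Proof}
For cyclic games with $\rho>1$, remove the interior equilibrium and use Corollary \ref{corcycle}. Note that $\beta_k>1$ forces $\rho>1$. For the other games, remove the sources and the stable manifolds of the saddles. By (R3) each remaining orbit converges to a sink on $\partial\Lambda$. If that sink is not a vertex, then exactly one of $L_{kl}(1)$ and $L_{lk}(1)=-L_{kl}(1)$ is negative. $\blacksquare$

\section{The evolution of cooperation revisited}\label{seccoop}

The application in \cite{FN} concerns a model of \cite{NN} for the repeated prisoner's dilemma. Strategy 1 is generous, strategy 2 always defects, and strategy 3 is close to tit-for-tat. The pay-off matrix is
\[
(m_{kl})=\begin{pmatrix}3.00&0.67&2.61\\2.33&1.00&1.40\\2.97&0.90&2.25\end{pmatrix}\;,
\]
and we take any $w\in(0,1]$. Both $e_1$ and $e_2$ are sinks. Ferreira and Neves proved that $\alpha_N^1\to1$ for $x_1>23/26$. They extended this to $x_1>0.33$ on the assumption that certain numerically located minima are exact.

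Theorem \ref{thsinks}(a) gives exponentially fast convergence on the whole basin of $e_1$. This basin contains $\{x_1>0,\ x_2<0.67\}$. Indeed,
\begin{align*}
F_1-F_2&\ge w(0.67-x_2)\;,\\
F_3-F_2&\ge w(0.64-0.74\,x_2)\;,\\
F_1-F_3&\ge w(0.03-0.26\,x_2)\;.
\end{align*}
In that region the first two inequalities make $x_2$ decrease to $0$, and then the third makes $x_3/x_1$ tend to $0$. The region contains $\{x_1>0.33\}$ and covers about $89\%$ of the triangle. The two regions of \cite{FN} cover about $1\%$ and $45\%$.

The example also shows that neither birth-death bound has the right exponent. Both depend only on $x_1$. The lower bound is thus at most the fixation probability on the side $\Lambda^{\{1,2\}}$, which by (\ref{side}) is exponentially small for $x_1<0.33$. Yet the true value tends to 1 if $x_1>0$ and $x_2<0.67$. The upper bound is at least the fixation probability on $\Lambda^{\{1,3\}}$, which tends to 1 for every $x_1>0$. Yet the true value is exponentially small in the basin of $e_2$.

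\section{Conclusions}\label{secconc}

Test functions of the whole composition, together with a balance of fluxes, determine the exponential order of every fixation probability for all games with up to four strategies. For regular three-strategy games without an interior sink, Corollary \ref{corclass} also describes the large population behavior from almost every initial composition.

Three questions remain open. First, for games that are not tame, every limit point in the proof of Theorem \ref{thgreen} still satisfies (W1)--(W3), but we have not proved that the solution is unique. Second, Theorem \ref{thsinks}(c) does not name the winner when the smallest $V_k(q)$ is tied. Ties are not always exceptional. In a cyclic game with $\rho<1$, Proposition \ref{prD}(a) and continuity show that $D$ vanishes between any two points of $\partial\Lambda$, so the three numbers $V_k(q)$ are equal. These games need estimates finer than exponential. Third, we have not computed limits for initial compositions on a separatrix, nor for $\log N$ within a bounded distance of a threshold at which the winner changes.

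\appendix
\section{Two auxiliary results}

The first result is a case of Ferry's lemma, see \cite[Appendix A]{FFR}. We include the short proof.

\begin{proposition}\label{prferry}
Let $E\subset\mathbb R^2$ be compact, and let $g:E\to\mathbb R$ satisfy $|g(x)-g(y)|\le C|x-y|^2$. Then $g(E)$ has measure zero.
\end{proposition}

\textbf{Proof}
Suppose that $|g(x)-g(y)|\le\varepsilon|x-y|^2$ for all points of a set $E'\subset E$ that are closer than some fixed distance. Covering $E'$ by small squares shows that the outer measure of $g(E')$ is at most $\varepsilon$ times that of $E'$. In particular, the points of $E$ that are not density points have a null image.

Fix $n$, and let $x\in E$ be a density point. If $y\in E$ is close enough to $x$, then $E$ has a point within $|x-y|/n$ of each of the points $x+i(y-x)/n$, $0<i<n$. Summing along this chain gives $|g(x)-g(y)|\le9C|x-y|^2/n$. So the density points are the increasing union of the sets of those $x$ for which this holds whenever $|x-y|\le1/j$. Outer measure is continuous along increasing unions. Hence their image has outer measure at most $9C/n$ times the area of $E$, for every $n$. $\blacksquare$

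The second result concerns the sets (\ref{sections}).

\begin{proposition}\label{prpass}
Consider a cyclic game, and fix a small enough $h>0$.
\begin{itemize}
\item[(a)] The orbit of a point of $\Sigma_k$ with large depth $Y$ reaches, in time at most $CY$, a point of $\Sigma_{k+1}$ with $k$-th coordinate $3h/4$ and depth $\rho_kY+O(1)$.
\item[(b)] For every $\varepsilon>0$ there is $B$ such that the following holds for large $N$. If the chain starts in $\Sigma_k$ with depth $Y\ge\sqrt{\log N}$, then with probability at least $1-\varepsilon$ one of these occurs:
\begin{itemize}
\item[(i)] $Y\ge\log N-B$ and strategy $k$ fixates;
\item[(ii)] $\rho_kY\ge\log N-B$ and strategy $k+1$ fixates;
\item[(iii)] the chain reaches $\Sigma_{k+1}$ with depth within $B$ of $\rho_kY$.
\end{itemize}
\end{itemize}
\end{proposition}

\textbf{Proof}
Take $k=1$. Let $g_j=F_j/\bar F-1$, $\lambda=g_2(e_1)>0$ and $\mu=-g_3(e_1)>0$, so that $\rho_1=\mu/\lambda$. We have
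\begin{equation}\label{linear}
g_2(x)=\lambda+O(x_2+x_3)\;,\qquad g_3(x)=-\mu+O(x_2+x_3)\;.
\end{equation}
Choose $h$ so that $g_2\ge\lambda/2$ and $g_3\le-\mu/2$ when $x_2,x_3\le2h$. Cyclicity gives $F_2>F_1$ on $\Lambda^{\{1,2\}}$ and $F_1>F_3$ on $\Lambda^{\{1,3\}}$. So the orbit of $u=(1-h,h,0)$ crosses $\{x_1=3h/4\}$ transversally at some time $T_1$.

(a) Until the time $t$ at which $x_2=h$, the coordinate $x_2$ grows and $x_3$ decays at least exponentially. So $\int_0^t(x_2+x_3)\le C$. By (\ref{linear}), $\lambda t=Y+O(1)$ and $\log x_3(t)=-\rho_1Y+O(1)$. The orbit is then close to $u$. It reaches $\{x_1=3h/4\}$ within a further time $T_1+1$, during which $\log x_3$ changes by $O(1)$.

(b) Let $g_j^N=f_j/\sum_ix_if_i-1=g_j+O(1/N)$. For $j=2,3$ define
\[
E_j(n)=X_j(0)\prod_{i<n}\Bigl(1+\frac{g_j^N(X(i))}N\Bigr)\;,\qquad M_j=\frac{X_j}{E_j}\;,\qquad \zeta_j(n)=\sum_{i<n}\frac1{N^2E_j(i)}\;.
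\]
Then $M_j$ is a non-negative martingale starting at 1. Since $X_j$ moves with probability at most $CX_j$, the conditional variance of $M_j(n+1)$ is at most $CM_j(n)(\zeta_j(n+1)-\zeta_j(n))$. Stop at the first $n$ with $\zeta_j(n+1)>\eta$ or $|M_j(n)-1|>1/2$. Doob's inequality gives
\begin{equation}\label{mart}
\PP\bigl(\zeta_j(n)\le\eta\text{ and }|M_j(n)-1|>1/2\text{ for some }n\bigr)\le C\eta\;.
\end{equation}

Let $\sigma$ be the first time at which $X_2\ge h$, $X_2=0$ or $X_3>2h$. It is almost surely finite. Each step before $\sigma$ multiplies $E_2$ by at least $1+c/N$ and $E_3$ by at most $1-c/N$. Hence
\begin{equation}\label{zeta}
\zeta_2(n)\le\frac C{NX_2(0)}\;,\qquad\zeta_3(n)\le\frac C{NE_3(n)}\qquad(n\le\sigma)\;.
\end{equation}
Fix a large integer $R$. Below we discard events of total probability at most $C/R+o(1)$, with $C$ independent of $R$. Constants in $O_R(\cdot)$ may depend on $R$. By the maximal inequality, we may assume $M_2,M_3\le R$ at all times.

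\textit{Strategy 3 stays rare.} By (\ref{mart}) and (\ref{zeta}), we may assume $M_3(n)\le3/2$ for all $n\le\sigma$ with $E_3(n)\ge N^{-1/2}$. For the other $n\le\sigma$ we have $X_3(n)\le RN^{-1/2}$. So $X_3\le3h/2$ up to time $\sigma$.

\textit{Strategy 2 dies or invades.} Let $\tau$ be the minimum of $\sigma$ and the first time at which $NX_2\ge R$. Before $\tau$, the mean increment of $NX_2$ is at least $c/N$. So $\EE\tau\le CRN$, and we may assume $\tau\le R^2N$. If $\tau<\sigma$, apply (\ref{mart}) and (\ref{zeta}) to the chain restarted at $\tau$. We may then assume $M_2(\sigma)\ge M_2(\tau)/2>0$.

Thus $X_2(\sigma)=0$ requires $\tau=\sigma>0$, hence $NX_2(0)<R$, that is, $Y>\log N-\log R$. In this case the chain is on $\Lambda^{\{1,3\}}$ with $X_3\le3h/2$. By (\ref{side}), strategy 1 fixates except with probability $o(1)$. This is (i).

Otherwise $X_2(\sigma)\ge h$, and $\tau<\sigma$ for large $N$. Since $X_2(\tau)\ge X_2(0)$ and $\tau\le R^2N$, we have $M_2(\tau)\ge e^{-CR^2}$. So $\log M_2(\sigma)$ and $\log E_2(\sigma)$ are $O_R(1)$. The geometric growth of $E_2$ and decay of $E_3$ now give $\sigma=O_R(N\log N)$ and
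\[
\frac1N\sum_{n<\sigma}\bigl(X_2(n)+X_3(n)\bigr)\le CR\bigl(E_2(\sigma)+E_3(0)\bigr)=O_R(1)\;.
\]
By (\ref{linear}), $\log E_2(\sigma)=-Y+\lambda\sigma/N+O_R(1)$ and $\log E_3(\sigma)=-\mu\sigma/N+O_R(1)$. Therefore
\begin{equation}\label{E3}
\log E_3(\sigma)=-\rho_1Y+O_R(1)\;.
\end{equation}

\textit{Strategy 3 dies or survives.} As $Y\ge\sqrt{\log N}$, (\ref{E3}) shows that $X(\sigma)=u+o(1)$. Let $\sigma'=\sigma+\lfloor T_1N\rfloor$. By Proposition \ref{prflow} we may assume $X(\sigma')=(3h/4,1-3h/4,0)+o(1)$. Between $\sigma$ and $\sigma'$, $E_3$ changes by a factor bounded independently of $R$. So (\ref{E3}) and the second bound in (\ref{zeta}) also hold at $\sigma'$.

By (\ref{mart}) we may assume that $M_3(\sigma')\ge1/2$ if $NE_3(\sigma')\ge R$. If instead $NE_3(\sigma')<R$ and $X_3(\sigma')>0$, then $M_3(\sigma')\ge1/R$. In both cases $\log X_3(\sigma')=-\rho_1Y+O_R(1)$, which is (iii). In the remaining case $NE_3(\sigma')<R$ and $X_3(\sigma')=0$. Then $\rho_1Y\ge\log N-O_R(1)$ and, by (\ref{side}), strategy 2 fixates except with probability $o(1)$. This is (ii). Choosing $R$ with $C/R<\varepsilon/2$ completes the proof. $\blacksquare$

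\end{document}
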